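\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\chub}{c_{\mathrm{hub}}}
\newcommand{\Rfix}{\mathsf{R}_{\mathrm{fix}}}
\newcommand{\Rrand}{\mathsf{R}_{\mathrm{rand}}}
\newcommand{\len}{\operatorname{len}}

\title{Ordering the Tests in Sequential Strategic Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the screening model of Cohen, Sharifi-Malvajerdi, Stangl, Vakilian and Ziani, an agent can pass $k$ linear tests in $\R^d$ cheaply by zig-zagging between them. We determine how far the firm can limit this behavior by choosing the \emph{order} of the tests, a defense that costs qualified agents nothing. The benchmark for each agent is her Euclidean manipulation cost under the order that is hardest for her.

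We construct tests for which every fixed order misses this benchmark by a factor $\Omega(d\log(ek/d))$ on some agent, and tests for which every distribution over orders misses it by a factor $\Omega(\sqrt d)$. Both bounds are tight for all $k\ge d\ge 9$, and a uniformly random shuffle attains both. In particular, randomization removes all dependence on the number of tests, even though the agent sees the whole order before she moves.
\end{abstract}

\section{Introduction}

A hiring or admissions process usually checks its requirements one at a time, and a candidate can change how she presents herself between rounds. Cohen et al.~\cite{CSSVZ} model such a process as a sequence of linear tests, taken by an agent who pays for the distance she moves in feature space. They show that \emph{zig-zagging} from each test to the next can be cheaper, by an unbounded factor, than satisfying all the tests together. Their remedy is to raise every threshold by the agents' manipulation budget. This eliminates false positives, but it requires knowing the budget. It also makes some qualified agents pay to be accepted, and rejects others.

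The model gives the firm a second instrument, which is the order of the tests. A qualified agent passes every order for free. An unqualified agent may find one order cheap, because similar requirements come together, and another expensive, because conflicting requirements alternate. The difficulty is that different agents find different requirements to be in conflict, and the firm does not know whom it faces. We ask how well one order, or one distribution over orders, can do against all agents at once.

\paragraph{Our Contributions.}
Let $c_\pi(x)$ be the manipulation cost of agent $x$ under the order $\pi$, and let $\cmax(x)=\max_\pi c_\pi(x)$. A firm that knew $x$ could impose the cost $\cmax(x)$ by reordering, and no more. Let $\Rfix(d,k)$ be the least $r$ such that any $k$ linear tests in $\R^d$ have an order with $c_\pi(x)\ge \cmax(x)/r$ for all $x$. Define $\Rrand(d,k)$ in the same way for a random order and the expected cost. An elementary argument gives $\Rrand\le\Rfix\le 2k$. We are not aware of better bounds in earlier work.

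\begin{theorem}\label{thm:main}
For all $k\ge d\ge 9$,
\[
\Rfix(d,k)=\Theta\big(d\log(ek/d)\big)\qquad\text{and}\qquad \Rrand(d,k)=\Theta\big(\sqrt d\big).
\]
\end{theorem}

Only the span of the normals of the tests matters, so for $d\ge k\ge 9$ the two quantities are $\Theta(k)$ and $\Theta(\sqrt k)$. In a fixed dimension $d\ge9$, the first grows like $\log k$ and the second stays bounded.

Section~\ref{sec:agents} proves the lower bounds. Both extend the two-test gap example of~\cite{CSSVZ}, using extra features that determine which tests an agent has to work for.

Section~\ref{sec:defense} shows that a uniformly random order matches both bounds. With probability $0.99$, a single draw is within $O(d\log(ek/d))$ of the benchmark for all agents simultaneously. For each unqualified agent $x$ and each budget $\tau$, the draw also satisfies
\[
\Pr_\pi[\,x\text{ can pass with budget }\tau\,]= O\big(\sqrt d\,\tau/\cmax(x)\big).
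\]
So a firm that knows nothing about its tests, its agents or their budgets has, up to constants, the best worst-case guarantee that ordering can give.

\paragraph{Related Work.}
Strategic classification goes back to~\cite{BS,HMPW}, and its screening version is due to~\cite{CSSVZ}. The closest later work is by Qiu and Shan~\cite{QS}, who design two tests in the plane together with the procedure for giving them. For the objective of admitting no unqualified agent, they show that stringent tests in a fixed order are optimal, even against random orders that are hidden from the agent. We keep the tests unchanged, allow any number of tests and features, and announce the order. Huang, Alkarmi and Liu~\cite{HAL} study a different multi-stage model, in which agents are promoted and demoted between levels. Asking one order to serve every input is in the spirit of the universal traveling salesman problem~\cite{PB}, although our firm wants the tours to be long.

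Our proofs borrow several ideas. The set system in Section~\ref{sec:lbfix} is a variant of the one that Pach and Tardos~\cite{PT} use for $\varepsilon$-net lower bounds, and we follow their embedding in $\R^4$. See also~\cite{KMP} for higher dimensions. We analyze it with the well-known token-swapping proof of the Graham--Kleitman theorem~\cite{GK}. Section~\ref{sec:ubfix} uses symmetrization with an offset, as in~\cite{LRS}, and a linear version of the self-balancing walk of~\cite{ALS}. In Section~\ref{sec:ubrand}, the potential is an average of the conjugate of the work function, as in Sellke's analysis of convex body chasing~\cite{Sellke}. The main new ingredient there is an averaging measure adapted to the tests. We bound its second moment by the Gaussian mixture method of~\cite{ENT,BK}.

\section{Our Model}

We use the model of~\cite{CSSVZ} with Euclidean costs. An agent is a point $x\in\R^d$. The firm has tests $h_i(x)=\one[w_i^\top x\ge b_i]$ for $i\in[k]$, with $w_i\neq0$. An agent is \emph{qualified} if her true features pass all of them. We write $\delta_i(x)$ for the distance from $x$ to the positive region of $h_i$. The firm announces a permutation $\pi$ of $[k]$ and then gives each test once, in that order.

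Throughout, $\|\cdot\|$ is the Euclidean norm, $B_r$ is the ball of radius $r$ about the origin, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The letter $C$ and the asymptotic notation stand for absolute constants.

\subsection{Agent's Manipulation}

\begin{definition}[Manipulation Costs]
The cost of agent $x=x^{(0)}$ under the order $\pi$ is
\[
c_\pi(x)=\min\Big\{\sum_{t=1}^k\|x^{(t)}-x^{(t-1)}\| \;:\; h_{\pi(t)}(x^{(t)})=1\text{ for all }t\in[k]\Big\}.
\]
Her \emph{hardest-order cost} and her \emph{hub cost} are
\[
\cmax(x)=\max_\pi c_\pi(x),\qquad \chub(x)=\min_{z\in\R^d}\Big\{\|z-x\|+2\sum_{i=1}^k\delta_i(z)\Big\}.
\]
\end{definition}

\begin{claim}\label{claim:trivial}
For all $x$ and $\pi$, we have $\cmax(x)\le\chub(x)\le 2k\,c_\pi(x)$.
\end{claim}
\begin{proof}
Under any order, the agent can move to $z$ and make a round trip from there to each test. For the second inequality, take $z=x$ and use $\delta_i(x)\le c_\pi(x)$.
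\end{proof}

\subsection{Firm's Objective}

\begin{definition}[Robust Orders]
A distribution $\mu$ over orders is \emph{$r$-robust} if $\E_{\pi\sim\mu}\,c_\pi(x)\ge\cmax(x)/r$ for all $x\in\R^d$. We let $\Rrand(d,k)$ be the least $r$ such that every collection of $k$ tests in $\R^d$ has an $r$-robust distribution. We let $\Rfix(d,k)$ be the same quantity when $\mu$ must be a single order.
\end{definition}

\section{Best Response of Agents to a Chosen Order}\label{sec:agents}

We begin with an example showing that the order can matter as much as Claim~\ref{claim:trivial} allows, up to a constant.

\begin{example}
The gap example of~\cite{CSSVZ} uses the two tests $y+\epsilon\xi\ge1$ and $-y+\epsilon\xi\ge 1$ on $(y,\xi)\in\R^2$. Take $k/2$ copies of each, and an agent at the origin. If all copies of one test come first, she pays at most $3$. If the two kinds alternate, her cost tends to $2k-1$ as $\epsilon\to0$.
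\end{example}

\subsection{Agents Who Face Different Subsets of the Tests}

In the example, the feature $\xi$ is too expensive to be worth manipulating. With several such features, we can exempt different agents from different tests.

Fix $u_1,\dots,u_k\in\R^n$ with $1\le\|u_i\|\le2$. For $A\subseteq[k]$, let $\kappa_\pi(A)$ be the length of a shortest path from the origin that visits the halfspaces $\{y:u_i^\top y\ge1\}$, $i\in A$, in the order induced by $\pi$.

\begin{definition}
A family $\mathcal A$ of subsets of $[k]$ is \emph{$m$-selectable} if for every $B>0$ there are nonzero vectors $a_1,\dots,a_k\in\R^m_{\ge0}$, and vectors $\xi_A\in\R^m_{\ge0}$ for $A\in\mathcal A$, such that $a_i^\top\xi_A\le 1/4$ when $i\in A$ and $a_i^\top \xi_A\ge B$ when $i\notin A$.
\end{definition}

Every family is $k$-selectable: take $a_i=e_i$ and $\xi_A=B\sum_{i\notin A}e_i$.

\begin{lemma}\label{lem:select}
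If $\mathcal A$ is $m$-selectable, then there are $k$ tests in $\R^{n+m}$, whose qualified region has nonempty interior, and agents $x_A$ such that
\[
\kappa_\pi(A)/2\le c_\pi(x_A)\le\kappa_\pi(A)\qquad\text{for all }A\in\mathcal A\text{ and all }\pi.
\]
\end{lemma}
\begin{proof}
Round trips from the origin show that $\kappa_\pi(A)\le2k$. Take $B=4k+1$, and take $\epsilon>0$ with $2k\epsilon\|a_i\|\le1/4$ for all $i$. Test $i$ is $u_i^\top y+\epsilon a_i^\top\xi\ge1$, and $x_A=(0,\xi_A/\epsilon)$. All tests hold strictly when $y=0$ and every coordinate of $\xi$ is large.

Suppose $x_A$ keeps $\xi$ fixed and follows the path that defines $\kappa_\pi(A)$. She passes the tests in $A$. She passes the others because $u_i^\top y\ge-4k$ along the path. This gives the upper bound.

Her best response therefore has length at most $2k$, so $\epsilon a_i^\top\xi\le1/2$ along it for all $i\in A$. Hence $u_i^\top y\ge1/2$ when she takes test $i\in A$. Doubling the $y$-component of her path gives the lower bound.
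\end{proof}

These instances can be padded to any larger dimension and number of tests. We add unused features, and we add tests that are passed throughout a sufficiently large ball. Neither step changes the costs of the finitely many agents $x_A$.

\subsection{A Lower Bound for Fixed Orders}\label{sec:lbfix}

We need a selectable family such that every dense set contains a large member of the family.

\begin{lemma}\label{lem:cube}
For each $r\ge1$ there is a $4$-selectable family on a ground set of size $r2^{r-1}$ such that every subset $E$ of the ground set contains a member of size at least $|E|/2^r$.
\end{lemma}
\begin{proof}
The ground set consists of the edges $\{\alpha0\beta,\alpha1\beta\}$ of the cube $\{0,1\}^r$, where $\alpha$ and $\beta$ are strings of total length $r-1$. For $p,q\in\{0,1\}^r$, let $A_{p,q}$ be the set of edges for which $p$ begins with $\alpha1$ and $q$ ends with $0\beta$.

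Given $E$, put a token on each vertex. In rounds $j=1,\dots,r$, swap the two tokens on every edge of $E$ in direction $j$. A token's $j$th bit can change only in round $j$. So if a token starts at $q$ and ends at $p$, then $A_{p,q}$ is exactly the set of edges on which it changed a $0$ to a $1$. Every edge of $E$ is crossed in this way by exactly one token. Thus $2^r$ members of the family partition $E$, and one of them is large enough.

Read $p$, and the reversal of $q$, as binary integers $\bar p$ and $\bar q$. A given edge lies in $A_{p,q}$ if and only if $l<\bar p<u$ and $l'<\bar q<u'$, where $l,u,l',u'\in\mathbb Z+\frac12$ depend only on the edge. Assign the vector $(T^{l},T^{-u},T^{l'},T^{-u'})$ to the edge, and $(T^{-\bar p},T^{\bar p},T^{-\bar q},T^{\bar q})$ to $A_{p,q}$. For $T>1$, their inner product is at most $4/\sqrt T$ if the edge lies in $A_{p,q}$, and at least $\sqrt T$ otherwise. Now take $T$ large.
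\end{proof}

\begin{theorem}\label{thm:lbfix}
For $k\ge d\ge9$, we have $\Rfix(d,k)=\Omega(d\log(ek/d))$.
\end{theorem}
\begin{proof}
Let $m=\lfloor(d-1)/8\rfloor\ge d/16$, and let $r\ge1$ be the largest integer with $mr2^r\le k$. Then $4^{r+1}>k/m\ge 8k/d$, so $r=\Omega(\log(ek/d))$.

Take $2m$ disjoint copies of the ground set of Lemma~\ref{lem:cube}. With $n=1$, set $u_i=+1$ on $m$ of the copies and $u_i=-1$ on the others. Let $\mathcal A$ consist of the unions of one member from each copy. This family is $8m$-selectable, so Lemma~\ref{lem:select} gives at most $k$ tests in dimension $8m+1\le d$.

Fix any order $\pi$, and cut it at the first moment when at least half of the tests of some sign have been given. At least half of the tests of the other sign come after the cut. Apply Lemma~\ref{lem:cube} in each copy, to the early tests of the first sign and to the late tests of the second. We obtain $A\in\mathcal A$ with at least $mr/4$ tests of each sign, in which all tests of one sign precede all tests of the other. Hence $c_\pi(x_A)\le3$.

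An order that begins by alternating $j=\lceil mr/4\rceil$ tests of each sign from $A$ forces a path of length at least $4j-1\ge3j$. So $\cmax(x_A)\ge 3mr/8$, and $\Rfix(d,k)\ge mr/8$.
\end{proof}

\subsection{A Lower Bound for Randomized Orders}

Against a random order, the hard agent must be chosen before the order is drawn. We give her a random collection of cyclic requirements of the form ``feature $a'$ exceeds feature $a$.'' An order that follows her cycles is expensive for her. We place the cycles in an expander, so that no order can follow many of them.

\begin{theorem}\label{thm:lbrand}
For $k\ge d$, we have $\Rrand(d,k)=\Omega(\sqrt d)$.
\end{theorem}
\begin{proof}
Since $\Rrand\ge1$, we may assume that $d$ is large. There is a constant $\Delta$ such that, for every perfect square $V$, some $\Delta$-regular multigraph on $V$ vertices has a symmetric walk matrix $P$ with all nontrivial eigenvalues in $[-\frac1{200},\frac1{200}]$. A fixed power of the Margulis--Gabber--Galil graph has this property~\cite[Section 8]{HLW}. Take the largest square $V$ with $2\Delta^2V\le d$. View the graph as a digraph with $n=\Delta V=\Theta(d)$ arcs, in which $\Delta$ arcs enter and $\Delta$ arcs leave each vertex.

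The coordinates of $\R^n$ are the arcs. There is a test for each pair $(a,a')$ of distinct arcs such that $a$ ends where $a'$ starts. We say that the test is \emph{located} at that vertex, and we set $u_{(a,a')}=e_{a'}-e_a$. There are at most $\Delta^2V$ tests. So Lemma~\ref{lem:select} applies to the family of all subsets, within dimension $d$ and with at most $k$ tests.

At each vertex, independently choose a uniform bijection from the entering arcs to the leaving arcs. Together these form a permutation $\sigma$ of the arcs. Let $\ell=\lfloor\frac12\ln V\rfloor$. Call an arc \emph{active} if its cycle in $\sigma$ has length more than $\ell$, and let $A=\{(a,\sigma a):a\text{ active}\}$. We will show that
\begin{equation}\label{eq:yao}
\E_\sigma\max_\pi\kappa_\pi(A)=\Omega(n),\qquad\text{and}\qquad \E_\sigma\,\kappa_\pi(A)=O(\sqrt n)\ \text{ for each fixed }\pi .
\end{equation}
An $r$-robust $\mu$ satisfies $\max_\pi\kappa_\pi(A)\le 2r\,\E_{\pi\sim\mu}\kappa_\pi(A)$ for every $A$. Averaging over $\sigma$ then gives $r=\Omega(\sqrt n)$.

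We use one fact about $\sigma$. Since $\Delta(\Delta-1)\cdots(\Delta-i+1)\ge(\Delta/e)^i$ for $i\le\Delta$, the probability that $\sigma$ takes prescribed values on $j$ distinct arcs is at most $(e/\Delta)^j$.

\emph{The hardest order.}
The expected number of arcs on cycles of length $j$ is at most
\[
(e/\Delta)^j\operatorname{tr}\big((\Delta P)^j\big)\le e^j(1+V\cdot200^{-j}).
\]
The sum over $j\le\ell$ is at most $2\sqrt V+V/50\le n/2$. Thus $\E|A|\ge n/2$.

List the tests of $A$ cycle by cycle, following $\sigma$. Every suffix sum of their vectors $u_i$ telescopes, and has norm at most $\sqrt2$. If a path from the origin meets the $i$th halfspace at $y_i$, summation by parts gives $|A|\le\sum_{i\in A}u_i^\top y_i\le\sqrt2\cdot(\text{length})$. This proves the first half of~\eqref{eq:yao}.

\emph{A fixed order.}
Give the test in position $i$ the time $i/(\Delta^2V)\in(0,1]$. An active arc $a$ appears in two tests of $A$. Let $t^-_a$ be the time of $(\sigma^{-1}a,a)$, and let $t^+_a$ be the time of $(a,\sigma a)$. Put $\gamma=1/(400\Delta^2)$, and call $a$ \emph{slack} if $|t_a^+-t_a^-|>\gamma$. The \emph{height} $g(a)$ is the least $j\in[\ell]$ such that $\sigma^{-j}a$ is slack, or $\ell$ if there is no such $j$.

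We show that large heights are rare. Split $(0,1]$ into $1/\gamma$ half-open intervals of length $\gamma$. Each contains the times of at most $V/400+1\le V/200$ tests. Suppose $g(a)\ge j$. Then $\sigma^{-j}a,\dots,a$ is a walk of $j+1$ distinct arcs, and consecutive tests along it have times in equal or adjacent intervals. There are at most $3^{j-1}/\gamma$ possible sequences of intervals. Each sequence confines the $j$ inner vertices of the walk to given sets of size at most $V/200$, namely the locations of the tests in those intervals.

Let $\Pi_1,\dots,\Pi_j$ be the coordinate projections onto these sets. Then $\|\Pi_iP\Pi_{i+1}\|\le\frac1{200}+\frac1{200}$, so the number of such walks is at most
\[
\Delta^{j+1}\,\one^\top\Pi_1P\Pi_2\cdots P\Pi_j\one\le\Delta^{j+1}V\,100^{-(j-1)}.
\]
Each walk follows $\sigma$ with probability at most $(e/\Delta)^j$. As $3e/100<e^{-2}$, the expected number of active arcs with $g(a)\ge j$ is $O(ne^{-2j})$. Therefore
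\begin{equation}\label{eq:heights}
\E\sum_{a\text{ active}}g(a)^2=O(n),\qquad \E\,\#\{a\text{ active}:g(a)=\ell\}=O(1).
\end{equation}

Now define a straight path $y:[0,1]\to\R^n$. If $a$ is not active, let $y_a=0$. If $a$ is active and not slack, let $y_a=g(a)$. If $a$ is slack, let $y_a$ be the affine function with $y_a(t_a^-)=g(a)$ and $y_a(t_a^+)=0$.

At the time of the test $(a,\sigma a)$ we have $y_{\sigma a}=g(\sigma a)$. If $a$ is slack, then $g(\sigma a)=1$ and $y_a=0$ at that time. Otherwise $g(\sigma a)=\min(g(a)+1,\ell)$ and $y_a=g(a)$. So $y_{\sigma a}-y_a=1$, except that the difference may be $0$ when $g(a)=\ell$. Each exception is repaired by a round trip of length $\sqrt2$.

Both $|y_a(0)|$ and the absolute slope of $y_a$ are at most $g(a)/\gamma$. Moving from the origin to $y(0)$ and then following $y$ gives
\[
\kappa_\pi(A)\le\frac2\gamma\Big(\sum_{a\text{ active}} g(a)^2\Big)^{1/2}+\sqrt2\,\#\{a\text{ active}:g(a)=\ell\}.
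\]
By~\eqref{eq:heights}, the expectation of the right side is $O(\sqrt n)$.
\end{proof}

\section{Manipulation Resistant Orders}\label{sec:defense}

We now analyze a uniformly random order $\pi$. We generate it by drawing independent uniform times $T_1,\dots,T_k\in[0,1]$ and sorting the tests by time. We normalize $\|w_i\|=1$, and write $\varepsilon_1,\varepsilon_2,\dots$ for independent uniform signs.

Both upper bounds hold against the larger benchmark $\chub$. To handle this benchmark, translate the agent to the origin and fix a parameter $D\ge1$. Let $z$ attain
\begin{equation}\label{eq:H}
H=\min_{z}\Big\{D\|z\|+\sum_i\delta_i(z)\Big\},\qquad\text{so that }\ \chub(0)\le2H .
\end{equation}
By optimality, there are $\lambda_i\in[0,1]$ such that $p=\sum_i\lambda_iw_i$ is a subgradient of $D\|\cdot\|$ at $z$. Here $\lambda_i=1$ if $w_i^\top z<b_i$, and $\lambda_i=0$ if $w_i^\top z>b_i$. Thus
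\begin{equation}\label{eq:kkt}
p^\top(y-z)\le D\|y\|-D\|z\|\qquad\text{for all }y\in\R^d.
\end{equation}

We also use the following form of the contraction principle~\cite[proof of Theorem 4.12]{LT}.

\begin{lemma}\label{lem:contract}
Let $\mathcal T\subseteq\R^{1+n}$ be bounded, let $\psi$ be $K$-Lipschitz with $\psi(0)=0$, and let $F$ be convex and nondecreasing. Then
\[
\E\, F\Big(\sup_{t\in\mathcal T}\Big[t_0+\sum_{i=1}^n\varepsilon_i\psi(t_i)\Big]\Big)\le \E\, F\Big(\sup_{t\in\mathcal T}\Big[t_0+K\sum_{i=1}^n\varepsilon_it_i\Big]\Big).
\]
\end{lemma}
\begin{proof}
By replacing one term at a time, we may assume $n=1$. Let $a^\pm=\sup(t_0\pm\psi(t_1))$ and $b^\pm=\sup(t_0\pm Kt_1)$. The assumptions on $\psi$ give $\max(a^+,a^-)\le\max(b^+,b^-)$ and $a^++a^-\le b^++b^-$. Hence $F(a^+)+F(a^-)\le F(b^+)+F(b^-)$.
\end{proof}

\subsection{One Shuffle for All Agents}\label{sec:ubfix}

\begin{theorem}\label{thm:ubfix}
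Let $k\ge d$. With probability at least $0.99$, a uniformly random order satisfies
\[
\chub(x)\le Cd\log(ek/d)\,c_\pi(x)\qquad\text{for all }x\in\R^d.
\]
\end{theorem}

The proof shows that a short path cannot gain much by knowing when each test occurs. Let $\mathcal P$ be the set of continuous piecewise linear paths $y:[0,1]\to\R^d$ with $\|y(0)\|+\len(y)\le1$, and write $\bar y=\int_0^1y(t)\,dt$. For $A\subseteq[k]$, let
\[
\Xi_A=\sup_{y\in\mathcal P}\ \sum_{i\in A}\Big[w_i^\top y(T_i)-\tfrac12|w_i^\top y(T_i)|-w_i^\top\bar y\Big].
\]

\begin{lemma}\label{lem:tail}
For every $A\subseteq[k]$ and $M\ge1$, we have $\Pr[\Xi_A>3M]\le10k^25^de^{-M/50}$.
\end{lemma}
\begin{proof}
Let $T'$ be an independent copy of $T$. Put $a_i=w_i^\top y(T_i)$, $a_i'=w_i^\top y(T_i')$ and $\psi(a)=a-|a|/4$. Then $\E a_i'=w_i^\top\bar y$, and
\[
a_i-\tfrac12|a_i|-a_i'=\psi(a_i)-\psi(a_i')-\tfrac14(|a_i|+|a_i'|).
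\]
Exchanging $T_i$ and $T_i'$ changes the sign of $\psi(a_i)-\psi(a_i')$ and preserves the last term. Let $F(t)=(t-5M/2)_+$. Jensen's inequality, random exchanges and the convexity of $F$ give the first inequality below. Lemma~\ref{lem:contract} with $K=5/4$ gives the second:
\[
\E F(\Xi_A)\le \E F\Big(2\sup_{y\in\mathcal P}\sum_{i\in A}\big[\varepsilon_i\psi(a_i)-\tfrac14|a_i|\big]\Big)\le\E F\big(\tfrac52\Xi'\big),
\qquad \Xi'=\sup_{y\in\mathcal P}\sum_{i\in A}\big[\varepsilon_ia_i-\tfrac15|a_i|\big].
\]
Since $\Xi'\le k$, Markov's inequality gives $\Pr[\Xi_A>3M]\le5k\Pr[\Xi'>M]$.

Condition on $T$, and relabel $A$ as $1,2,\dots$ in decreasing order of time. Starting from $S_0=0$, define
\[
u_j=w_j^\top S_{j-1}/M,\qquad S_j=S_{j-1}+(\varepsilon_j-u_j)w_j .
\]
Each $S_j$ is linear in the signs. Its covariance is at most $MI$ by induction, because $M(I-ww^\top/M)^2+ww^\top\preceq MI$ for every unit vector $w$. Hoeffding's inequality gives $\Pr[|u_j|>1/5]\le2e^{-M/50}$. Together with a $\frac12$-net of the sphere, it also gives $\Pr[\|S_j\|>M]\le5^de^{-M/8}$.

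If none of these events occurs, summation by parts shows that every $y\in\mathcal P$ satisfies
\[
\sum_j\big[\varepsilon_ja_j-\tfrac15|a_j|\big]\le\sum_j(S_j-S_{j-1})^\top y(T_j)\le M\big(\|y(0)\|+\len(y)\big)\le M.
\]
So $\Pr[\Xi'>M]\le2k\,5^de^{-M/50}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ubfix}]
Both sides of the inequality are continuous in the thresholds, and there are finitely many orders. It therefore suffices to treat generic thresholds, for which any boundary hyperplanes that share a point have linearly independent normals. Then at most $d$ hyperplanes pass through any point. Also, each set $A(z)=\{i:w_i^\top z<b_i\}$ occurs on an open cell of their arrangement, so there are at most $(ek/d)^d$ such sets.

By Lemma~\ref{lem:tail}, there is $M=O(d\log(ek/d))$ such that, with probability at least $0.99$, we have $\Xi_{A(z)}\le3M$ for all $z$. Assume this event, which does not refer to any agent.

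Translate a given agent to the origin. Take $D=2(3M+d)$ in~\eqref{eq:H}, and let $A=A(z)$. Then $\|p-\sum_{i\in A}w_i\|\le d$. Parametrize her best response as a path $x(t)$ of length $c=c_\pi(0)$ that starts at the origin and passes test $i$ at time $T_i$. Let $y(t)=x(t)-z$. For $i\in A$ we have $w_i^\top y(T_i)\ge\delta_i(z)>0$. Rescaling $y$ to lie in $\mathcal P$, and then using~\eqref{eq:kkt}, we get
\begin{align*}
\tfrac12\sum_i\delta_i(z)&\le3M(\|z\|+c)+\sum_{i\in A}w_i^\top\bar y
\le(3M+d)(\|z\|+c)+p^\top\bar y\\
&\le\tfrac D2(\|z\|+c)+Dc-D\|z\|.
\end{align*}
This says that $H\le3Dc$. Hence $\chub(0)\le6Dc$.
\end{proof}

\subsection{A Fresh Shuffle for Each Agent}\label{sec:ubrand}

\begin{theorem}\label{thm:ubrand}
For any number of tests in $\R^d$, any unqualified agent $x$ and any budget $\tau>0$, a uniformly random order satisfies
\[
\Pr[c_\pi(x)\le\tau]\le C\sqrt d\,\tau/\chub(x).
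\]
In particular, $\E\,c_\pi(x)=\Omega(\chub(x)/\sqrt d)$.
\end{theorem}

We will track a potential that is at most $O(\sqrt d)$ times the cost of the tests given so far. While that cost is small, a random remaining test raises the potential by about $H/k$. The potential is an integral against the density in the next lemma. Property (c) adapts the density to the tests, and property (a) shows that it is nonetheless no more spread out than a Gaussian, up to a constant.

\begin{lemma}\label{lem:density}
Let $v_1,\dots,v_k\in B_1$, and put $W=\sum_iv_iv_i^\top$ and $N(u)=\sum_i|v_i^\top u|$. There is a smooth probability density $\rho=e^{-U}$ on $\R^d$ such that
\begin{enumerate}
\item[(a)] $\int\|s\|^2\rho(s)\,ds\le4d$;
\item[(b)] $U$ is even and $0\preceq\nabla^2U\preceq I$;
\item[(c)] $|u^\top W\nabla U(s)|\le N(u)$ for all $u,s\in\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Discard the zero vectors, and let $E$ be the span of the others. Let $\zeta$ have density proportional to $e^{-N}$ on $E$. Let $\rho$ be the density of $W\zeta+G$, where $G$ is an independent standard Gaussian vector in $\R^d$.

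This density is even, and it is log-concave by Pr\'ekopa's theorem. Also $\nabla^2U(s)=I-\operatorname{Cov}(W\zeta\mid W\zeta+G=s)\preceq I$. This proves (b).

For $u\in E$, translating $\zeta$ by $tu$ shows that $|U(s+tWu)-U(s)|\le|t|N(u)$. This proves (c), since both sides of (c) depend only on the projection of $u$ onto $E$.

For (a), we work in $E$ and show that $\E\|W\zeta\|^2\le3d$. Put $t_i=v_i^\top\zeta$, $m_i=\E|t_i|$ and $K=\E\,\zeta\zeta^\top$. As $N$ is homogeneous, $\sum_im_i=\E N(\zeta)=\dim E\le d$.

Let $\nu$ be the law of $1/g^2$ for a standard normal $g$. We use a classical identity and its derivative in $t$:
\[
\int e^{-\omega t^2/2}\,\nu(d\omega)=e^{-|t|},\qquad\int\omega\, e^{-\omega t^2/2}\,\nu(d\omega)=\frac{e^{-|t|}}{|t|}\quad(t\neq0).
\]
Give $(\zeta,\omega)$ the joint law proportional to $\prod_ie^{-\omega_it_i^2/2}\nu(d\omega_i)\,d\zeta$. The marginal law of $\zeta$ is unchanged, and $\E[\omega_i\mid\zeta,(\omega_j)_{j\ne i}]=1/|t_i|$. Given $\omega$, the vector $\zeta$ is a centered Gaussian with covariance $M^{-1}$, where $M=\sum_i\omega_iv_iv_i^\top$.

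Fix $\theta\in E$, and let $q_i=v_i^\top M^{-1}v_i$ and $r_i=\theta^\top M^{-1}v_i/q_i$. By the Sherman--Morrison formula, changing $\omega_i$ only rescales $M^{-1}v_i$. So $r_i$ does not depend on $\omega_i$. Since $\E[t_i^2\mid\omega]=q_i$ and $\E[t_i^4\mid\omega]=3q_i^2$, we have
\begin{align*}
\theta^\top Kv_i&=\E[r_iq_i]=\E[r_it_i^2],\\
\theta^\top K\theta&=\E[\theta^\top M^{-1}MM^{-1}\theta]=\sum_i\E[\omega_ir_i^2q_i^2]=\tfrac13\sum_i\E[\omega_ir_i^2t_i^4]=\tfrac13\sum_i\E[r_i^2|t_i|^3].
\end{align*}
Cauchy--Schwarz gives $(\E[r_it_i^2])^2\le m_i\,\E[r_i^2|t_i|^3]$. Therefore
\[
\sum_i(\theta^\top Kv_i)^2/m_i\le3\,\theta^\top K\theta .
\]
If $\theta=\sum_ia_iv_i$, another application of Cauchy--Schwarz gives
\[
\theta^\top K\theta=\sum_ia_i\,\theta^\top Kv_i\le\Big(\sum_ia_i^2m_i\Big)^{1/2}\big(3\,\theta^\top K\theta\big)^{1/2},
\]
so $\theta^\top K\theta\le3\sum_ia_i^2m_i$. Take $\theta=We_j$, with $a_i=v_i^\top e_j$, and sum over $j$. We obtain $\E\|W\zeta\|^2\le3\sum_im_i\|v_i\|^2\le3d$.
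\end{proof}

Tests are drawn without replacement, so we also need the remaining tests to be representative of all the tests. The same density gives the estimate we need.

\begin{lemma}\label{lem:half}
In the notation of Lemma~\ref{lem:density}, the nonnegative random variable
\[
Y=\sup_{\|u\|\le1}\Big[\sum_i\varepsilon_i(v_i^\top u)_--\tfrac14N(u)\Big]
\]
satisfies $\E Y\le16\sqrt d$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:contract} lets us replace $(v_i^\top u)_-$ by $v_i^\top u$. Let $g_i$ be independent standard normals. Since $\sqrt2\,\E|g_i|\ge1$, Jensen's inequality then gives
\[
\E Y\le\E\sup_{\|u\|\le1}\Big[\sqrt2\sum_ig_iv_i^\top u-\tfrac14N(u)\Big].
\]
Let $Z_1,\dots,Z_k$ be independent Brownian motions, and consider the Langevin diffusion
\[
dS_t=-W\nabla U(S_t)\,dt+\sqrt2\sum_iv_i\,dZ_i(t).
\]
Its drift is Lipschitz and it has $\rho$ as a stationary law. Start it from $\rho$. By (c), every $u\in B_1$ satisfies
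\[
\sqrt2\sum_iZ_i(t)\,v_i^\top u-tN(u)\le\|S_t\|+\|S_0\|.
\]
Take $t=1/16$, so that the variables $4Z_i(t)$ are standard normal. Multiply by $4$ and apply (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ubrand}]
Translate $x$ to the origin, and let $\eta=\Pr[c_\pi(0)\le\tau]$. We may assume $\eta>0$, which implies $\delta_i(0)\le\tau$ for all $i$. Take $D=256\sqrt d/\eta$ in~\eqref{eq:H}. It suffices to prove that $H=O(\sqrt d\,\tau/\eta)$.

Put $v_i=\lambda_iw_i$ and $\beta_i=\delta_i(z)$, and define
\[
\ell_i(y)=\lambda_i\delta_i(y)=\big(\beta_i-v_i^\top(y-z)\big)_+,\qquad L_I(y)=\sum_{i\in I}\ell_i(y).
\]
Let $W,N,\rho,U$ be as in Lemma~\ref{lem:density} for these $v_i$. Call $I\subseteq[k]$ \emph{good} if
\begin{equation}\label{eq:good}
H+N(y-z)\le46\big(L_I(y)+D\tau\big)\qquad\text{for all }y\in B_{3\tau}.
\end{equation}
Every superset of a good set is good.

\medskip\noindent\emph{Step 1: the set $J=\{i:T_i>1/2\}$ is good with probability at least $1-\eta/2$.}
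Write $\one[i\in J]=(1-\varepsilon_i)/2$. By Lemma~\ref{lem:half} and Markov's inequality, $Y\le D/4$ with probability at least $1-\eta/4$. Since $\beta_i\le\|z\|+\tau$, Chebyshev's inequality shows that, with probability at least $1-\eta/4$,
\[
\sum_i\varepsilon_i\beta_i\le2\Big(\frac{\|z\|+\tau}{\eta}\sum_i\beta_i\Big)^{1/2}\le\frac12\sum_i\beta_i+\frac{2(\|z\|+\tau)}\eta .
\]
Assume both events. Let $y\in B_{3\tau}$ and $u=y-z$. We have $\ell_i(y)\ge(v_i^\top u)_-$ and $\sum_i(v_i^\top u)_-=(N(u)-p^\top u)/2$. With~\eqref{eq:kkt}, this gives
\[
L_J(y)\ge\frac{N(u)-p^\top u}4-\frac{N(u)}8-\frac{Y\|u\|}2\ge\frac{N(u)+D\|z\|-3D\|y\|}8 .
\]
So $N(u)+D\|z\|\le8L_J(y)+9D\tau$. Since $\beta_i\le\ell_i(y)+|v_i^\top u|$, the second event gives
\[
\sum_i\beta_i\le4\sum_{i\in J}\beta_i+\frac{4(\|z\|+\tau)}\eta\le4L_J(y)+4N(u)+D\|z\|+D\tau .
\]
Hence $H+N(u)\le4L_J(y)+5\big(N(u)+D\|z\|\big)+D\tau\le44L_J(y)+46D\tau$, as required.

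\medskip\noindent\emph{Step 2: the potential.}
Let $R=4\sqrt d$, and let $c_t$ be the least cost of passing the first $t$ tests. For $s\in B_{3R}$, define
\[
\Psi_t(s)=\min\Big\{6R\sum_{j=1}^t\|x^{(j)}-x^{(j-1)}\|-s^\top x^{(t)}\Big\},\qquad \Phi_t=\int_{B_{3R}}\Psi_t\,\rho .
\]
The minimum is over paths from $x^{(0)}=0$ that pass the first $t$ tests. The function $\Psi_t$ is concave in $s$ and nondecreasing in $t$, and $\Psi_0=0$. The objective of a path lies between $3R$ and $9R$ times its length. So $0\le\Phi_t\le9Rc_t$, and every minimizing path ends in $B_{3c_t}$. In particular, $\Psi_t$ is $3c_t$-Lipschitz.

Suppose the next test is $i$. Then $v_i^\top x^{(t+1)}\ge\lambda_ib_i$ on every feasible path, and so
\begin{equation}\label{eq:rec}
\Psi_{t+1}(s)\ge\Psi_{t}(s+\alpha v_i)+\alpha\lambda_ib_i\qquad\text{whenever }\alpha\ge0\text{ and }s,\,s+\alpha v_i\in B_{3R}.
\end{equation}
Let $I_t$ be the set of tests that remain after $t$ steps. For $i\in I_t$, let $\Gamma_{t,i}\ge0$ be the value that $\Phi_{t+1}-\Phi_t$ takes if $i$ comes next. Put $\Gamma_t=\sum_{i\in I_t}\Gamma_{t,i}$.

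An agent who has spent $c_t$ is within $c_t+\tau$ of every test, so $c_{t+1}\le2c_t+\tau$. The increments of $\Phi$ at the steps with $c_t\le\tau$ therefore sum to at most $27R\tau$. Since the next test is uniform on $I_t$,
\begin{equation}\label{eq:budget}
\sum_{t=0}^k\E\big[\Gamma_t\,\one[c_t\le\tau]\big]\le27kR\tau .
\end{equation}

\medskip\noindent\emph{Step 3: if $c_t\le\tau$ and $I_t$ is good, then $H=O(\Gamma_t+D\tau)$.}
We drop the index $t$. The vector $X(s)=-\nabla\Psi(s)$ exists almost everywhere and lies in $B_{3\tau}$. In this step, $\ell_i$ stands for $\ell_i(X(s))$, and $\partial_i=v_i^\top\nabla$. Let $q_i=-\partial_iU$, so that $\partial_i\rho=q_i\rho$.

The right side of~\eqref{eq:rec} is concave in $\alpha$. For almost every $s$, the positive part of its derivative is $\ell_i(X(s+\alpha v_i))$. Maximizing over $\alpha$ shows that giving test $i$ raises $\Psi(s)$ by at least the integral of this positive part over all admissible $\alpha$. Integrate against $\rho$ and change variables:
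\begin{equation}\label{eq:gain}
\Gamma_i\ge\int_{B_{2R}}\ell_i\int_0^1\rho(s-\alpha v_i)\,d\alpha\,ds\ge\frac12\int_{B_{2R}}\frac{\ell_i\,\rho}{1+(q_i)_+}.
\end{equation}
The second inequality uses $\rho(s-\alpha v_i)\ge\rho(s)e^{-\alpha q_i-1/2}$, which follows from (b), and $\int_0^1e^{-\alpha q}d\alpha\ge1/(1+q_+)$. Property (b) also gives $|q_i|\le2R$ on $B_{2R}$. Hence
\begin{equation}\label{eq:crude}
\frac1R\int_{B_{2R}}\ell_i\,\rho\le6\Gamma_i .
\end{equation}

The bound~\eqref{eq:crude} loses a factor $R$. To avoid this loss, we show that the denominator in~\eqref{eq:gain} is bounded on average. Let $\chi:\R^d\to[0,1]$ be $1/R$-Lipschitz, equal to $1$ on $B_R$, and zero outside $B_{2R}$. By (a), $\int\chi\rho\ge3/4$. Put $a_i=v_i^\top(X-z)$, and define
\[
Q=\sum_{i\in I}\int\ell_i\,\chi\rho,\qquad E_i=-\int a_i\,\partial_i(\chi\rho)\quad(i\in[k]).
\]
Note that $|u^\top W\nabla\chi|\le N(u)/R$. Combining this with (c), \eqref{eq:good} and~\eqref{eq:crude}, we get
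\begin{equation}\label{eq:laplace}
\begin{split}
\sum_{i=1}^kE_i=\int(X-z)^\top W(\chi\nabla U-\nabla\chi)\,\rho
&\le\int_{B_{2R}}N(X-z)\Big(\chi+\frac1R\Big)\rho\\
&\le46\,(Q+6\Gamma+2D\tau).
\end{split}
\end{equation}

Suppose a bounded function $m$ is nonincreasing in direction $v_i$, and $f\ge0$ is Lipschitz and supported in $B_{2R}$. Then $\int m\,\partial_if\ge0$, by integration by parts along lines. Since $\Psi$ is concave, each of
\[
-a_i,\qquad \ell_i=(\beta_i-a_i)_+,\qquad -a_i-\ell_i=-\max(a_i,\beta_i)
\]
is nonincreasing in direction $v_i$. The first shows that $E_i\ge0$. With $\psi_i=\min((q_i)_+,1)$, the second and third show that
\[
\int\ell_i\,\partial_i(\psi_i\chi\rho)\le\int\ell_i\,\partial_i(\chi\rho)\le E_i .
\]
We have $q_i\psi_i\ge(q_i)_+-1$, and $\partial_i\psi_i\ge-1$ by (b). So, almost everywhere on $B_{2R}$,
\[
\partial_i(\psi_i\chi\rho)\ge\big((q_i)_+-2\big)\chi\rho-\rho/R .
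\]
Multiply by $\ell_i$, integrate, and sum over $i\in I$. By~\eqref{eq:crude} and~\eqref{eq:laplace},
\[
\sum_{i\in I}\int\big(1+(q_i)_+\big)\ell_i\,\chi\rho\le\sum_{i=1}^kE_i+3Q+6\Gamma=O(Q+\Gamma+D\tau).
\]
Cauchy--Schwarz and~\eqref{eq:gain} now give $Q^2\le2\Gamma\cdot O(Q+\Gamma+D\tau)$, and so $Q=O(\Gamma+D\tau)$. Finally, set $y=X(s)$ in~\eqref{eq:good} and integrate against $\chi\rho$. This gives $\frac34H\le46(Q+D\tau)$, which completes the step.

\medskip\noindent\emph{Step 4: conclusion.}
Draw one more independent uniform time $T_0$, and let $t=\#\{i\in[k]:T_i\le T_0\}$. Then $t$ is uniform on $\{0,\dots,k\}$ and independent of $\pi$. Let $\mathcal E$ be the event that $c_\pi(0)\le\tau$, that $J$ is good, and that $T_0\le1/2$. By Step~1, $\Pr[\mathcal E]\ge\eta/4$.

On $\mathcal E$ we have $c_t\le\tau$ and $I_t\supseteq J$, so Step~3 applies. By~\eqref{eq:budget}, $\E[\Gamma_t\mid\mathcal E]\le108R\tau/\eta$. Therefore
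\[
H=O(R\tau/\eta+D\tau)=O(\sqrt d\,\tau/\eta).
\]
This proves the probability bound. The bound on the expectation follows by taking $\tau=\chub(x)/(2C\sqrt d)$.
\end{proof}

Since $\cmax\le\chub$, Theorems~\ref{thm:lbfix}, \ref{thm:lbrand}, \ref{thm:ubfix} and~\ref{thm:ubrand} together prove Theorem~\ref{thm:main}.

\section{Discussion}

Reordering is free for qualified agents, and Theorem~\ref{thm:main} determines its worst-case power up to constants. The proof also gives
\[
\Omega\big(\chub(x)/\sqrt d\big)\le\cmax(x)\le\chub(x).
\]
So a firm can estimate the hardest of the $k!$ orders for a given agent, within a factor $O(\sqrt d)$, by solving one convex program. An agent whose budget is at least $\cmax(x)$ passes every order. Stopping her requires changing the tests, as in~\cite{CSSVZ,QS}.

Some questions remain open. Our lower bound for fixed orders needs $d\ge9$, and we have not determined the least dimension in which $\Rfix(d,k)$ is unbounded in $k$. We have treated only Euclidean costs. Finally, the firm might keep its random order secret. Our upper bounds continue to hold in that case, but the lower bound of Theorem~\ref{thm:lbrand} uses an agent who plans with the whole order in hand.

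\end{document}
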